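# Information, Not Rank: Sharp Feature Sampling Guarantees for Federated Variational Autoencoders on Single-Cell Epigenetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatin accessibility data are binary matrices with hundreds of thousands of columns. A federation that trains a variational autoencoder (VAE) on them can save most of its communication by keeping a small panel of columns. The convergence theorem for FL-Sailer (Zhang, Dai, He and Liu, 2026) justifies this, with relative error $\epsilon$, for panels of size $\Theta(r\log r/\epsilon^2)$, where $r$ is the rank of the data.

We replace the rank by the information rate $I$ of the encoder, which is at most the KL term of the VAE and at most $\log n$ for $n$ cells. If $\bar\ell$ is the optimal loss per feature, then $O(I/(\bar\ell\epsilon^2))$ uniformly sampled reconstruction targets suffice for any architecture with a Gaussian likelihood. The Bernoulli likelihood costs one more factor $\log(2/\bar\ell)$. The encoder's input is supplied either by $r$ further features or by a rank-free number of them, set by a Lipschitz parameter. The guarantee covers the sampled loss and, after the decoder is refitted, the loss on all features. We also prove that $\Omega(I/(\bar\ell\epsilon^2))$ targets are necessary for every rule that selects and reweights features.

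## 1 Introduction

A single-cell ATAC-seq study records which of $d$ genomic regions are open in each of $n$ cells. When the cells belong to several institutions, a shared VAE can be trained by federated averaging (McMahan et al., 2017). The first and last layers of the network grow with $d$, and so does every message.

FL-Sailer (Zhang et al., 2026) therefore trains on $s$ regions sampled by leverage scores. Its main result, Theorem 5.1 of that paper, states that for $s=\Theta(r\log(r/\delta)/\epsilon^2)$,

$$
\mathbb E\,\tilde{\mathcal L}(\tilde U^R)-\mathcal L(U^*)\le (1-\lambda_1)^R\Delta_0+2\lambda_2+O(\epsilon)\,\mathcal L(U^*). \tag{1}
$$

Here $\mathcal L$ is the full objective, $\tilde{\mathcal L}$ is the sampled one, and the first two terms bound the optimization error after $R$ rounds.

**Three obstacles** limit this guarantee. First, noisy binary matrices tend to have full rank. For the Brain PFC data in that paper, $r=n=21{,}045$ would give $r\log r>d=127{,}219$. Second, the proof uses a Gaussian decoder with outputs in the row space of the data, which excludes the Bernoulli likelihood. Third, the left side of (1) scores only the sampled regions. Below the rank, the other regions are no longer linear functions of those.

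We address all three by treating the sampled regions as a training set on which each latent code is fitted. A code that carries little information cannot overfit a large panel. Our contributions are:

- **A convergence theorem governed by information.** Theorem 5.1 obtains the sampling error of (1) from $O((I+\log(1/\delta))/(\bar\ell\epsilon^2))$ targets, where one can always take $I\le\log n$. It also bounds the loss on all $d$ features.
- **Guarantees for binary likelihoods.** The theorem covers the unbounded Bernoulli loss. It also has a version in which only the output layer is refitted, so that the final model stays in the original class.
- **Encoder inputs below the rank.** A few randomly drawn open regions approximate the first layer of any Lipschitz model (Lemma 4.2). No leverage scores are computed.
- **A matching lower bound.** No data-dependent choice of features and weights improves on the order $I/(\bar\ell\epsilon^2)$ (Theorem 6.1).

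Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 develops the sampling tools, Section 5 derives the convergence theorem, and Section 6 shows its optimality. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 The Spectral Paradigm: Column Sampling for Squared Loss

Cohen et al. (2015) showed that $O(k/\epsilon^2)$ reweighted columns preserve the cost of every rank-$k$ projection, and hence of every $k$-means clustering. Ridge leverage scores achieve this with an extra logarithm (Cohen, Musco and Musco, 2017). Magdon-Ismail and Boutsidis (2015) constructed near-optimal linear encoders on $O(k/\epsilon)$ features. These results already replace $r$ by $k$ for a Gaussian decoder whose last hidden layer has width $k$, and they remain preferable in that case when $k$ is small.

Makarychev, Makarychev and Razenshteyn (2019) reduced $k$-means to $O(\log(k/\epsilon)/\epsilon^2)$ dimensions. Their random projections mix the features, so they do not produce a panel.

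### 2.2 The Statistical Frontier: Features as Learning Tasks

Predicting each region from a shared embedding is a multitask problem. Bounds on the number of tasks, such as those of Maurer, Pontil and Romera-Paredes (2016) and Aliakbarpour et al. (2024), depend on the complexity of the representation class. Here that class includes a first layer that grows with the panel. PAC-Bayesian and information-theoretic bounds (McAllester, 1999; Catoni, 2007; Xu and Raginsky, 2017) charge a divergence instead. They do not apply directly, because the decoder is also fitted to the panel and has no trained outputs elsewhere.

### 2.3 Methodological Gaps: Capacity, Likelihood, and Optimality

**The Capacity Gap.** A code with $k$ values has rate at most $\log k$, but its best decoder can have rank $k$. Spectral bounds can therefore be exponential in the rate.

**The Likelihood Gap.** Subspace embeddings preserve quadratic forms. The optimal Bernoulli loss is a sum of conditional entropies.

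**The Optimality Gap.** To our knowledge, no lower bound relates the size of a panel to the rate of a VAE.

Our proofs borrow several tools. Lemma A.1 is the usual PAC-Bayesian change of measure, combined with the lower-tail estimate of Maurer (2003). Writing a variance through pairwise distances is standard in the $k$-means work above. The series for entropy underlies the estimator of Zhang (2012). Scoring a representation by its best loss on a small sample appears in Aliakbarpour et al. (2024), and telescoping over half samples comes from multilevel Monte Carlo (Blanchet and Glynn, 2015). Lemma 4.2 is Maurey's sampling argument (Pisier, 1981). The main new step is to apply the change of measure to *tuples of cells that share a latent code*, which removes the decoder from the problem.

## 3 Overview and Problem Setup

### 3.1 Data and Notation

The rows $x_1,\dots,x_n$ of $A\in\{0,1\}^{n\times d}$ are divided arbitrarily among $N$ clients, and $r=\operatorname{rank}A$. Cell $i$ has a confounder $c_i$. We write $(X,C)$ for a uniformly random cell and its confounder. Logarithms are natural.

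### 3.2 The centralized objective

A model $U$ consists of an encoder $q(z\mid x)$ and decoder outputs $g_1(z,c),\dots,g_d(z,c)$. Let $Z\sim q(\cdot\mid X)$. The *Gaussian* and *Bernoulli* losses are

$$
\ell(x,y)=(x-y)^2\qquad\text{and}\qquad \ell(x,y)=\log(1+e^y)-xy,
$$

with logits $\pm\infty$ interpreted as limits. Divided by $1+\lambda$, the objective of SAILER (Cao et al., 2021) and FL-Sailer is

$$
\mathcal L(U)=\mathcal K(q)+\sum_{j=1}^d\mathbb E\,\ell(X_j,g_j(Z,C)),\qquad 
\mathcal K=\frac{\mathcal L_{\rm prior}+\lambda\mathcal L_{\rm marginal}}{1+\lambda}\ge0 .
$$

Here $\mathcal L_{\rm prior}=\mathbb E\,\mathrm{KL}(q(\cdot\mid X)\,\|\,p)$ for a fixed prior $p$. The term $\mathcal L_{\rm marginal}$ has the aggregated posterior of the cell's client in place of $p$.

The model class $\mathcal U$ is arbitrary, except that any output $g_j$ may be replaced by $0$. Every network with a linear last layer has this property.

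### 3.3 The federated objective and its completion

A *panel* is a set $S\subseteq[d]$ with weights $w_j\ge0$ that vanish outside $S$. The clients minimize

$$
\tilde{\mathcal L}(U)=\mathcal K(q)+\sum_{j\in S}w_j\,\mathbb E\,\ell(X_j,g_j(Z,C))
$$

over the class $\mathcal U_S$ of models whose encoder reads only $x_S$. For the Gaussian loss, the weights play the role of the column rescaling in FL-Sailer.

To score a trained embedding on all features, we keep the encoder and refit the decoder. The result is the *completion* $\hat U$. We treat three settings.

- **(G)** The loss is Gaussian and the architecture is arbitrary. The completion outputs $\mathbb E[X_j\mid Z,C]$.
- **(B)** The loss is Bernoulli and the architecture is arbitrary. The completion outputs the logit of $\mathbb E[X_j\mid Z,C]$.
- **(O)** Either loss is used, with an output layer $g_j=\langle v_j,\phi(z,c)\rangle$. Each $v_j$ ranges over the Euclidean ball of radius $B\ge1$. The hidden map $\phi$ belongs to a finite class $\mathcal F$ of maps into the unit ball, in any dimension. The completion keeps $\phi$ and optimizes each $v_j$.

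In (O) the completion lies in $\mathcal U$; in (G) and (B) it need not. For a fixed hidden map $\log|\mathcal F|=0$. For a trained one, $\log|\mathcal F|$ is at most the number of bits that store the decoder's hidden layers.

Let $D_j(U)$ be the loss of $\hat U$ on feature $j$, and put $D=\sum_jD_j$ and $\tilde D=\sum_jw_jD_j$. The completion is optimal feature by feature, so

$$
\mathcal L(\hat U)=\mathcal K(q)+D(U),\qquad \mathcal K(q)+\tilde D(U)\le\tilde{\mathcal L}(U). \tag{2}
$$

The *rate* $J(U)$ is the mutual information $I(X;Z\mid C)$ in (G) and (B), and it is $\mathcal L_{\rm prior}$ in (O). Since $C\to X\to Z$ is a Markov chain,

$$
I(X;Z\mid C)\le I(X;Z)\le\min\{\mathcal L_{\rm prior},\ \log n\}. \tag{3}
$$

## 4 Enabling Feature Sampling below the Rank: Theoretical Foundations

**Overview.** A panel supplies targets to the decoder and inputs to the encoder. Section 4.1 controls the first role by the rate, and Section 4.2 handles the second. Section 4.3 assembles the algorithm.

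### 4.1 Sampling the Reconstruction Targets

Let $s\le d$ be a positive integer and $\rho=s/d$. Each feature $j$ enters $S$ independently with some probability $\pi_j\ge\rho$, and $w_j=\mathbf 1\{j\in S\}/\pi_j$.

**Theorem 4.1 (The Rate Controls Overfitting to the Panel).** *Fix a setting, $\epsilon\in(0,1)$, $u\ge1$ and an integer $T\ge2$. Let $M=\lceil\log_2s\rceil+1$. With probability at least $1-2e^{-u}$, all models $U$ simultaneously satisfy*

$$
(1-\epsilon)D(U)-\tilde D(U)\le
\begin{cases}
\dfrac{J(U)+u}{4\epsilon\rho}&\text{in (G)},\\[3mm]
\dfrac{(J(U)+u)(2+\log T)}{\epsilon\rho}+\dfrac{3\epsilon d}{T}&\text{in (B)},\\[3mm]
\dfrac{M^2\big(40B^2(J(U)+u)+\log|\mathcal F|\big)}{\epsilon\rho}&\text{in (O)}.
\end{cases}
$$

The proof is in Appendix A. The encoder may depend on the panel in any way, and no smoothness or spectral condition is used.

**Clusterings are preserved.** Take $C$ constant and let $Z$ be one of $k$ cluster labels. Then $D$ is the $k$-means cost per cell and $J\le\log k$. Suppose the optimal cost is $\bar\ell d>0$. Apply case (G) to all partitions and Lemma A.2 to the optimal one. It follows that, with $O(\log(k/\delta)/(\bar\ell\epsilon^2))$ uniformly sampled features, every optimal clustering of the panel is $(1+\epsilon)$-optimal for $A$ with probability $1-\delta$. For binary data with fixed $\bar\ell$, this improves the dependence on $k$ in the $O(k/\epsilon^2)$ bound exponentially.

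### 4.2 Anchoring the Encoder

Fix a comparator $U^*\in\mathcal U$, for example a minimizer of $\mathcal L$. The panel will contain a set $S_0$ of *anchors*, chosen in one of two ways.

**Exact anchors.** We call $S_0$ exact if some model in $\mathcal U_{S_0}$ has loss at most $\mathcal L(U^*)$. In this case we set $\kappa=0$. If the encoder reads $x$ through an unconstrained first layer $xW$, any $r$ columns that span the column space of $A$ are exact anchors. Indeed, $A=A_{S_0}Q$ gives $AW=A_{S_0}(QW)$.

**Random anchors.** Assume such a first layer, and assume that $A$ has no zero row. Draw $s$ anchors independently, each by picking a uniform cell and then a uniform open region of that cell. Write $U^*[W']$ for $U^*$ with its first layer $W$ replaced by $W'$, and put

$$
\|E\|_A^2=\frac1n\sum_{i=1}^n\frac{\|x_iE\|^2}{\|x_i\|^2}.
$$

Let $\Lambda\ge0$ be a constant such that

$$
\sqrt{\mathcal L(U^*[W'])}\le\sqrt{\mathcal L(U^*)}+\Lambda\|W'-W\|_A\quad\text{for all }W', \tag{4}
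$$

and set $\kappa=\Lambda^2\|W\|_F^2/d$. With this normalization, duplicating every feature leaves $\kappa$ unchanged for the reconstruction loss.

**Lemma 4.2 (Random Anchors).**

1. *For an integer $1\le u\le s$, with probability at least $1-e^{-u}$ some $U'\in\mathcal U_{S_0}$ satisfies*
$$\sqrt{\mathcal L(U')}\le\sqrt{\mathcal L(U^*)}+\sqrt{2e\,u\,\kappa/\rho}.$$
2. *Let $\psi_i(W')$ be the loss of cell $i$ under $U^*[W']$, with the aggregated posteriors frozen at those of $U^*$. Suppose that for all $i$ and $E$,*
$$\psi_i(W+E)\le\psi_i(W)+\langle\nabla\psi_i(W),E\rangle+b\|E\|_F^2+a\|E\|_F\sqrt{\psi_i(W)}.$$
*Then (4) holds with $\Lambda=a+\sqrt b$.*

The hypothesis in part 2 is the $(a,b)$-semi-smoothness used for FL-Sailer. We require it cell by cell, but only at the comparator. The proof is in Appendix B.

### 4.3 Algorithm Overview

> **Algorithm 1: Federated training on an anchored panel**
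>
> *Phase 1: Panel selection.* Choose anchors $S_0$. Set $\pi_j=1$ on $S_0$ and $\pi_j=\rho$ elsewhere; larger values are also allowed. Draw and broadcast $(S,w)$.
>
> *Phase 2: Federated training.* Run $R$ rounds of FedAvg on $\tilde{\mathcal L}$ and return $\tilde U^R\in\mathcal U_S$.

The default panel has expected size at most $|S_0|+s$. With random anchors, Phase 1 exchanges $O(s)$ feature indices per client, since a uniform cell can be drawn by first drawing a client in proportion to its size. The completion involves all $d$ features. It does not change the embedding, so it needs to be computed only for imputation.

## 5 Convergence on the Sampled Panel

**Overview.** We now combine the two sampling results with an optimization bound, in the same two steps that lead to (1).

### 5.1 Key Quantities

Expectations in this section are over the randomness of training, given the panel. Let $\mathcal E_R$ be any bound on the optimization error:

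$$
\mathbb E\,\tilde{\mathcal L}(\tilde U^R)-\inf_{\mathcal U_S}\tilde{\mathcal L}\le\mathcal E_R .
$$

Zhang et al. (2026) assume that the sampled objective meets the conditions of Li et al. (2022), and take $\mathcal E_R=(1-\lambda_1)^R\Delta_0+2\lambda_2$. That bound, or any other, can be inserted below.

Let $I$ be a number such that $\mathbb E\,J(\tilde U^R)\le I$ for every panel. By (3), $I=\log n$ is always valid in (G) and (B). Assumption C.4 of Zhang et al. bounds the means and variances of a Gaussian encoder. With a standard normal prior, it gives in all three settings a value of $I$ that depends only on those bounds and the latent dimension.

Finally, assume $0<\mathcal L(U^*)<\infty$ and put $\bar\ell=\min\{1,\mathcal L(U^*)/d\}$.

### 5.2 Convergence of Algorithm 1

**Theorem 5.1 (Convergence without Low Rank, Main Result).** *There is an absolute constant $C_0$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $u=\lceil\log(4/\delta)\rceil$, and define*

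$$
\Gamma=\begin{cases}
I+u&\text{in (G)},\\
(I+u)\log(2/\bar\ell)&\text{in (B)},\\
\big(B^2(I+u)+\log|\mathcal F|\big)\log^2(2s)&\text{in (O)}.
\end{cases}
$$

*If*

$$
C_0\,\frac{\Gamma+\kappa u}{\bar\ell\,\epsilon^2}\le s\le d,
$$

*then with probability at least $1-\delta$ over the panel,*

$$
\mathbb E\,\tilde{\mathcal L}(\tilde U^R)-\mathcal L(U^*)\le\underbrace{\mathcal E_R}_{\text{optimization}}+\underbrace{\epsilon\,\mathcal L(U^*)}_{\text{sampling}}, \tag{5}
$$

*and the completion $\hat U^R$ of $\tilde U^R$ satisfies, on all $d$ features,*

$$
\mathbb E\,\mathcal L(\hat U^R)-\mathcal L(U^*)\le(1+\epsilon)\,\mathcal E_R+\epsilon\,\mathcal L(U^*). \tag{6}
$$

Inequality (5) is the conclusion of (1). Inequality (6) is the harder statement, and the only one that uses the rate. For constant $\delta$ and $1\le I\le\log n$, the total panel sizes compare as follows.

| Result | Likelihood | Number of features |
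|---|---|---|
| Zhang et al. (2026) | Gaussian | $\Theta(r\log r/\epsilon^2)$ |
| Theorem 5.1, spanning anchors | Gaussian | $r+O\big(I/(\bar\ell\epsilon^2)\big)$ |
| Theorem 5.1, random anchors | Gaussian | $O\big((I+\kappa)/(\bar\ell\epsilon^2)\big)$ |
| Theorem 5.1, random anchors | Bernoulli | $O\big((I\log(2/\bar\ell)+\kappa)/(\bar\ell\epsilon^2)\big)$ |

For data of rank $n$ with fixed $\bar\ell$ and $\kappa$, the panel shrinks from order $n\log n/\epsilon^2$ to at most order $\log n/\epsilon^2$. When $\bar\ell$ is very small, the first row can be the better bound. Since any $\pi_j\ge\rho$ is allowed, leverage score probabilities can be used in addition to the uniform floor.

*Proof Sketch.* **Part A: The panel contains a good model.** The anchors support a model whose full loss is close to $\mathcal L(U^*)$. That model is independent of the rest of the panel, so its sampled loss concentrates. This gives (5).

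**Part B: A good model on the panel is good everywhere.** Theorem 4.1 holds for all models at once, so it applies to $\tilde U^R$. Together with (2), it turns (5) into (6). Appendix C gives the details. ∎

**Remark 5.2.** The condition $\tau_1^2\tilde{\mathcal L}\le\|\nabla\tilde{\mathcal L}\|^2$ behind (1) forces a zero minimum if it holds at a stationary minimizer. This is one reason to leave $\mathcal E_R$ as a parameter. For a positive minimum, the natural substitute is $\tau_1^2(\tilde{\mathcal L}-\inf\tilde{\mathcal L})\le\|\nabla\tilde{\mathcal L}\|^2$. For example, take a $\beta$-smooth unconstrained objective, one local step of size $\eta\le1/\beta$, and unbiased gradients with variance at most $\sigma^2$. The standard descent argument (see Karimi et al., 2016) then gives $\mathcal E_R=(1-\eta\tau_1^2/2)^R\Delta_0+\eta\beta\sigma^2/\tau_1^2$.

## 6 Optimality of the Panel Size

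**Overview.** Algorithm 1 samples its targets without looking at the data. We show that, in the worst case, looking at the data gains only a constant factor in (G).

**Theorem 6.1 (Lower Bound for Every Panel).** *Fix either loss, any $\lambda\ge0$, and integers $m,N,s_0\ge1$ and $d_0\ge240s_0$. Put $d=Nm(d_0+6)$, $s=Nms_0$ and $I=m\log2$. There are a binary data set on $N$ clients and a model class with minimizer $U^*$ such that:*

1. *Every model has $\mathcal L_{\rm prior}=I$, and $1/(9N)\le\bar\ell\le1/N$.*
2. *There is a set $S_0$ of $6Nm$ exact anchors.*
3. *Let the panel consist of $S_0$ and any $s$ or fewer other features, with any nonnegative weights. Then $\tilde{\mathcal L}$ has an exact minimizer whose encoder, combined with any decoder, gives a model $U$ with*
$$
\mathcal L(U)-\mathcal L(U^*)\ge\frac1{480}\sqrt{\frac{I}{\bar\ell\,s}}\;\mathcal L(U^*).
$$

Thus (6) requires $s=\Omega(I/(\bar\ell\epsilon^2))$, even with $\kappa=0$ and perfect optimization. The integers $m$, $N$ and $s_0$ vary $I$, $\bar\ell$ and $\epsilon$ independently. For constant $\delta$, the number of targets in Theorem 5.1 is therefore optimal up to a constant in (G), and up to $O(\log(2/\bar\ell))$ in (B). The proof is in Appendix D.

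## 7 Conclusion

The number of reconstruction targets that a federated VAE needs on binary data is set by the information in its latent code and by its loss per feature. This gives end-to-end guarantees for panels far smaller than the rank, under both Gaussian and Bernoulli likelihoods. Our improvement concerns the sampling term of (1); the optimization term is inherited. We do not claim optimality for the dependence on $\kappa$, for the factor $\log(2/\bar\ell)$, or for setting (O).

## Appendix A: Guarantees for Sampled Targets

### A.1 Concentration and Replicated Cells

**Lemma A.1.** *Fix a probability measure $\nu$, bounded measurable functions $f_1,\dots,f_d\ge0$ on its space, and $\eta,u>0$. With probability at least $1-e^{-u}$, every probability measure $\mu$ on that space satisfies*

$$
\sum_j(1-w_j)\,\mathbb E_\mu f_j\le\frac\eta2\sum_j\mathbb E_\mu f_j^2+\frac{\mathrm{KL}(\mu\|\nu)+u}{\eta\rho}.
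$$

*Proof.* We have $\mathbb Ew_j=1$ and $\mathbb Ew_j^2\le1/\rho$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, at every point of the space

$$
\mathbb E_S\,e^{-\eta\rho w_jf_j}\le\exp\big(-\eta\rho f_j+\eta^2\rho f_j^2/2\big).
$$

Put $\Xi=\eta\rho\sum_j[(1-w_j)f_j-\eta f_j^2/2]$. Independence gives $\mathbb E_Se^\Xi\le1$. By Fubini's theorem and Markov's inequality, $\mathbb E_\nu e^\Xi\le e^u$ with probability at least $1-e^{-u}$. On this event, the Donsker–Varadhan inequality $\mathbb E_\mu\Xi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\Xi$ proves the claim for all $\mu$. ∎

**Lemma A.2.** *For fixed $a_1,\dots,a_d\in[0,1]$ and $\epsilon\in(0,1)$, with probability at least $1-e^{-u}$,*

$$
\sum_jw_ja_j\le(1+\epsilon)\sum_ja_j+\frac u{\epsilon\rho}.
$$

*Proof.* The variable $y_j=\epsilon\rho w_ja_j$ lies in $[0,\epsilon]$, so $e^{y_j}\le1+(1+\epsilon)y_j$. Hence $\mathbb E\exp(\sum_jy_j)\le\exp((1+\epsilon)\epsilon\rho\sum_ja_j)$. Apply Markov's inequality. ∎

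Given an encoder, draw $(Z,C)$. Then draw $X^1,\dots,X^t$ independently from the law of $X$ given $(Z,C)$. Let $\mu_t$ be the law of $(C,X^1,\dots,X^t)$. Let $\nu_t$ be the corresponding law when the cells are drawn independently given $C$ alone. The measure $\nu_t$ does not depend on the encoder.

**Lemma A.3.** $\mathrm{KL}(\mu_t\|\nu_t)\le(t-1)\,I(X;Z\mid C)$.

*Proof.* Each pair $(X^a,C)$ has the law of $(X,C)$. The chain rule therefore gives

$$
\mathrm{KL}(\mu_t\|\nu_t)=\sum_{a=2}^tI(X^a;X^1,\dots,X^{a-1}\mid C).
$$

Given $C$, the sequence $(X^1,\dots,X^{a-1})\to Z\to X^a$ is a Markov chain. By data processing, each summand is at most $I(X;Z\mid C)$. ∎

### A.2 Proof of Theorem 4.1, Setting (G)

Let $\bar X_j=\mathbb E[X_j\mid Z,C]$ and $f_j=\frac12\mathbf 1\{X_j^1\ne X_j^2\}$. Then

$$
D_j=\mathbb E\,\bar X_j(1-\bar X_j)=\mathbb E_{\mu_2}f_j,\qquad f_j^2=f_j/2.
$$

Apply Lemma A.1 with $\nu=\nu_2$ and $\eta=4\epsilon$. By Lemma A.3, every encoder satisfies $D-\tilde D\le\epsilon D+(J+u)/(4\epsilon\rho)$. ∎

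### A.3 Proof of Theorem 4.1, Setting (B)

Now $D_j=\mathbb E\,h(\bar X_j)$, where $h$ is the binary entropy. Expanding both logarithms gives, for $y\in[0,1]$,

$$
h(y)=\sum_{t\ge2}\frac{y(1-y)^{t-1}+(1-y)y^{t-1}}{t-1}.
$$

Let $n_{j,t}=\sum_{a\le t}X_j^a$, which is binomial with parameters $t$ and $\bar X_j$ given $(Z,C)$. Define

$$
f_{j,t}=\frac{\mathbf 1\{n_{j,t}=1\}+\mathbf 1\{n_{j,t}=t-1\}}{t(t-1)}.
$$

The series shows that $D_j=\sum_{t\ge2}\mathbb E_{\mu_t}f_{j,t}$. Put $D^{(t)}=\sum_j\mathbb E_{\mu_t}f_{j,t}$, and let $\tilde D^{(t)}$ be the same sum with weights $w_j$.

Set $\epsilon_t=\epsilon\max\{1,\sqrt{t/T}\}$. For each $t\ge2$, apply Lemma A.1 with $\nu=\nu_t$, with $\eta=\epsilon_t\,t(t-1)$, and with $(t-1)u$ in place of $u$. The total failure probability is at most $\sum_{t\ge2}e^{-(t-1)u}\le2e^{-u}$. Since $f_{j,t}\le2/(t(t-1))$, Lemma A.3 gives

$$
D^{(t)}-\tilde D^{(t)}\le\epsilon_tD^{(t)}+\frac{J+u}{t\,\epsilon_t\,\rho} \tag{7}
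$$

for all $t$ and all encoders.

For $t\ge3$ the two events in $f_{j,t}$ are disjoint, so $D^{(t)}\le d/(t(t-1))\le3d/(2t^2)$. Using $\sum_{t>T}t^{-3/2}\le2/\sqrt T$, we obtain

$$
\sum_{t\ge2}\epsilon_tD^{(t)}\le\epsilon D+\frac{3\epsilon d}{T},\qquad
\sum_{t\ge2}\frac1{t\epsilon_t}\le\frac{\log T+2}{\epsilon}.
$$

Summing (7) over $t$ finishes the proof. ∎

### A.4 Proof of Theorem 4.1, Setting (O)

Both losses are convex in $y$ and satisfy $\ell(x,0)\le1$ and $(\partial_y\ell)^2\le4\ell$. For the Bernoulli loss, the last bound follows from $|\partial_y\ell|=1-e^{-\ell}\le\min\{1,\ell\}$.

We also use the following fact. Let $G_0,G_1$ be convex and differentiable, and let $v^*$ minimize $G_0$ on the ball of radius $B$. Then

$$
\min_{\|v\|\le B}G_1(v)\ge G_1(v^*)-2B\,\|\nabla G_1(v^*)-\nabla G_0(v^*)\|. \tag{8}
$$

To see this, bound $G_1$ below by its tangent at $v^*$ and use $\langle\nabla G_0(v^*),v-v^*\rangle\ge0$.

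**Step 1: A dyadic decomposition.** Fix $\phi\in\mathcal F$. For a list $\omega=((x^a,c^a,z^a))_{a\le t}$, define

$$
F_{j,t}(\omega)=\min_{\|v\|\le B}\frac1t\sum_{a\le t}\ell\big(x^a_j,\langle v,\phi(z^a,c^a)\rangle\big)\in[0,1].
$$

Let $t$ range over $1,2,4,\dots,t_*$, where $t_*=2^{M-1}\ge s$. Put $f_{j,1}=F_{j,1}$, and for $t\ge2$ put

$$
f_{j,t}(\omega)=F_{j,t}(\omega)-\mathbb E_H\,F_{j,t/2}(\omega_H),
$$

where $\omega_H$ is a uniformly random half of the list. Using the minimizer for $\omega$ on each half shows that $0\le f_{j,t}\le F_{j,t}$.

**Step 2: The increments are small.** Let $\gamma_1,\dots,\gamma_t$ be the gradients of the individual losses at the minimizer for $\omega$. Then $\frac1t\sum_a\|\gamma_a\|^2\le4F_{j,t}$. By the variance formula for sampling without replacement, their mean over a random half has variance at most $4F_{j,t}/(t-1)\le8F_{j,t}/t$. Averaging (8) over halves gives $f_{j,t}\le2B\sqrt{8F_{j,t}/t}$. Therefore, for every $t$ in our range,

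$$
f_{j,t}^2\le V_tF_{j,t},\qquad V_t=\min\{1,32B^2/t\}. \tag{9}
$$

Let $\mu$ be the law of $(X,C,Z)$, and put $e_{j,t}=\mathbb E_{\mu^{\otimes t}}F_{j,t}\le D_j$. The expectations of the $f_{j,t}$ telescope to $e_{j,t_*}$. Apply (8) with $G_0$ the expected loss and $G_1$ the empirical loss of $t_*$ independent samples. This gives

$$
D_j-e_{j,t_*}\le4B\sqrt{D_j/t_*}\le\frac\epsilon2D_j+\frac{8B^2}{\epsilon s}. \tag{10}
$$

**Step 3: Change of measure.** Let $\nu$ be the product of the law of $(X,C)$ and the prior $p$. Then $\mathrm{KL}(\mu^{\otimes t}\|\nu^{\otimes t})=t\mathcal L_{\rm prior}=tJ$.

For each $\phi$ and $t$, apply Lemma A.1 with reference measure $\nu^{\otimes t}$, with $\eta=\epsilon/(MV_t)$, and with $tu+\log|\mathcal F|$ in place of $u$. The total failure probability is at most $2e^{-u}$. By (9),

$$
\sum_j(1-w_j)\,\mathbb E_{\mu^{\otimes t}}f_{j,t}\le\frac{\epsilon D}{2M}+\frac{M\big(32B^2(J+u)+\log|\mathcal F|\big)}{\epsilon\rho}.
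$$

Sum this over the $M$ values of $t$, and use $\sum_jw_je_{j,t_*}\le\tilde D$. Adding (10) over all $j$ contributes $\epsilon D/2+8B^2/(\epsilon\rho)$, which proves the stated bound. ∎

## Appendix B: Approximating the First Layer

### B.1 Proof of Lemma 4.2, Part 1

An anchor equals $j$ with probability $p_j=\frac1n\sum_iA_{ij}/\|x_i\|^2$. Columns with $p_j=0$ vanish and can be ignored. Form $u$ disjoint batches of $s'=\lfloor s/u\rfloor\ge s/(2u)$ draws.

For a batch $j_1,\dots,j_{s'}$, let $W'=\frac1{s'}\sum_a\mathbf e_{j_a}W_{j_a}/p_{j_a}$. Here $W_j$ is row $j$ of $W$ and $\mathbf e_j$ is a standard basis vector. Then $U^*[W']\in\mathcal U_{S_0}$ and $\mathbb E\,x_iW'=x_iW$. Moreover,

$$
\mathbb E\|x_i(W'-W)\|^2\le\frac1{s'}\sum_j\frac{A_{ij}\|W_j\|^2}{p_j}.
$$

Dividing by $\|x_i\|^2$ and averaging over $i$ gives $\mathbb E\|W'-W\|_A^2\le\|W\|_F^2/s'$.

By Markov's inequality, a batch violates $\|W'-W\|_A^2\le2eu\|W\|_F^2/s$ with probability at most $1/e$. All $u$ batches violate it with probability at most $e^{-u}$. For a batch that satisfies it, apply (4) and use $\Lambda^2\|W\|_F^2/s=\kappa/\rho$. ∎

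### B.2 Proof of Lemma 4.2, Part 2

Write $\psi=\psi_i(W)$. Moving a distance $t$ against the gradient and using $\psi_i\ge0$ gives

$$
0\le\psi-t\|\nabla\psi_i(W)\|_F+bt^2+at\sqrt\psi\qquad\text{for all }t>0.
$$

Hence $\|\nabla\psi_i(W)\|_F\le(a+2\sqrt b)\sqrt\psi$. Substituting this into the hypothesis yields

$$
\sqrt{\psi_i(W+E)}\le\sqrt\psi+(a+\sqrt b)\|E\|_F.
$$

The value $\psi_i(W')$ depends only on $x_iW'$. We may therefore take $E=x_i^\top x_i(W'-W)/\|x_i\|^2$, whose norm is $\|x_i(W'-W)\|/\|x_i\|$.

An aggregated posterior minimizes the average KL divergence from the posteriors that it aggregates. Thus $\mathcal L(U^*[W'])\le\frac1n\sum_i\psi_i(W')$, with equality at $W'=W$. Minkowski's inequality now gives (4). ∎

## Appendix C: End-to-End Convergence Analysis

Write $\mathcal L^*=\mathcal L(U^*)$ and $\epsilon'=\epsilon/10$. Since $d\le\mathcal L^*/\bar\ell$, the hypothesis on $s$ gives

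$$
\frac{\Gamma+\kappa u}{\rho}\le\frac{\epsilon^2}{C_0}\,\mathcal L^*. \tag{11}
$$

In every setting $\Gamma\ge u/3$. We take $C_0$ large, so in particular $s\ge u$.

### C.1 Proof of Theorem 5.1, Part A

By Lemma 4.2 and (11), with probability at least $1-e^{-u}$ there is $U'\in\mathcal U_{S_0}$ with $\mathcal L(U')\le(1+\epsilon')\mathcal L^*$. For exact anchors this holds by definition. Condition on $S_0$ and fix such a model.

Replace by $0$ every output of $U'$ whose expected loss exceeds $1$. This does not increase $\mathcal L(U')$, and afterwards all per-feature losses lie in $[0,1]$. By Lemma A.2 and (11), with probability at least $1-e^{-u}$,

$$
\inf_{\mathcal U_S}\tilde{\mathcal L}\le\tilde{\mathcal L}(U')\le(1+\epsilon')^2\mathcal L^*+\frac u{\epsilon'\rho}\le(1+4\epsilon')\mathcal L^*.
$$

Consequently

$$
\mathbb E\,\tilde{\mathcal L}(\tilde U^R)\le\mathcal E_R+(1+4\epsilon')\mathcal L^*, \tag{12}
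$$

which implies (5).

### C.2 Proof of Theorem 5.1, Part B

Still conditioning on $S_0$, apply Theorem 4.1 with accuracy $\epsilon'$ and $T=\lceil2/\bar\ell\rceil$. Then $3\epsilon'd/T\le\frac32\epsilon'\mathcal L^*$ and $2+\log T=O(\log(2/\bar\ell))$.

The resulting inequality holds for every outcome of training, and its right side is affine and increasing in $J$. After taking expectations, that side is at most

$$
\tfrac32\epsilon'\mathcal L^*+O\big(\Gamma/(\epsilon'\rho)\big)\le3\epsilon'\mathcal L^*,
$$

by (11). Using (2), $\mathcal K\ge0$ and (12), we get

$$
(1-\epsilon')\,\mathbb E\,\mathcal L(\hat U^R)\le\mathbb E\,\tilde{\mathcal L}(\tilde U^R)+3\epsilon'\mathcal L^*\le\mathcal E_R+(1+7\epsilon')\mathcal L^*.
$$

Since $(1+7\epsilon')/(1-\epsilon')\le1+\epsilon$, this proves (6). The three failure probabilities sum to at most $4e^{-u}\le\delta$. ∎

## Appendix D: Proof of Theorem 6.1

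**Step 1: The data.** The features form $Nm$ blocks, indexed by $(c,i)\in[N]\times[m]$. Each block has $d_0$ *ordinary* features and six *key* features. The clients have equal sizes, and $C$ is the client index. A cell of client $c$ is zero outside the blocks $(c,1),\dots,(c,m)$, which are generated independently as follows.

Draw independent fair bits $\chi$ and $\xi'$, a bit $\xi$ with mean $\beta$, and fair signs $\sigma_1,\dots,\sigma_{d_0}$. Ordinary feature $j$ equals $\chi(1+\sigma_j)/2$. For each bit $y$ among $\chi,\xi,\xi'$, two keys store $(\zeta,\zeta\oplus y)$, where $\zeta$ is a fresh fair bit. We choose $\beta$ rational below, so this law is the empirical law of a finite data set. Let $S_0$ be the set of all keys.

**Step 2: The models.** An encoder uses one of the following rules in each block.

- The *reference rule* outputs $\chi\xi$. It reads only keys.
- A *fitted rule* is given by $\alpha\in\mathbb R^{d_0}$ with at most $2s_0$ nonzero entries. It outputs $\chi(1+Y)/2$, where $Y=\operatorname{sign}(\sum_j\alpha_j\sigma_j)$, and $Y=2\xi'-1$ in case of a tie. It reads the keys and the support of $\alpha$.

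Every rule outputs $0$ on a zero block. Coordinate $i$ of $Z\in\{0,1\}^m$ is the largest output among the blocks $(1,i),\dots,(N,i)$. The prior is uniform, so $\mathcal L_{\rm prior}=m\log2$. All decoders are allowed.

Given $C=c$, each single key is independent of $Z$, so its optimal loss does not depend on the encoder. The blocks are independent, and the features of other clients are predicted without loss. After minimizing over decoders, both objectives are therefore a constant plus $1/N$ times a sum over blocks. Block $(c,i)$ contributes $\frac{\lambda}{1+\lambda}H(Z_i\mid C=c)$ plus the losses of its ordinary features given $C=c$, weighted by $w$ in the sampled objective.

**Step 3: The loss of one feature.** Let $h(y)=y(1-y)$ for the Gaussian loss, and let $h$ be the binary entropy for the Bernoulli loss. Condition on $C=c$, and put

$$
\theta=\mathbb P(Z_i=1\mid\chi=1),\qquad t_j=\mathbb E[\sigma_jZ_i\mid\chi=1].
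$$

Then $\mathbb P(Z_i=1)=\theta/2$, $\mathbb P(X_j=1)=1/4$ and $\mathbb P(X_j=Z_i=1)=(\theta+t_j)/4$. The optimal loss of feature $j$ is thus $\Psi(\theta,t_j)$, where

$$
\Psi(\theta,t)=\frac\theta2\,h\Big(\frac{\theta+t}{2\theta}\Big)+\Big(1-\frac\theta2\Big)h\Big(\frac{1-\theta-t}{4-2\theta}\Big).
$$

The reference rule has $\theta=\beta$ and $t_j=0$. A fitted rule has $\theta=\frac12$ and $t_j=\frac12\mathbb E[\sigma_jY]$.

Let $\Psi_0=\Psi(\frac12,0)$, which lies in $[\frac16,1]$. The function

$$
\Psi(\tfrac12,t)=\tfrac14h(\tfrac12+t)+\tfrac34h(\tfrac16-\tfrac t3)
$$

is concave and nonnegative on $[-\frac12,\frac12]$. Its derivative at $0$ is $-\gamma$, where $\gamma=h'(1/6)/4\ge1/6$. Hence

$$
\Psi_0-2|t|\le\Psi(\tfrac12,t)\le\Psi_0-\gamma t. \tag{13}
$$

The difference $\Psi_0-\Psi(1,0)=\frac34h(\frac16)-\frac14h(\frac12)$ equals $1/24$ for the Gaussian loss and exceeds $0.16$ for the Bernoulli loss. By continuity, there is a rational $\beta\in(\frac12,1)$ with

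$$
\frac1{48\sqrt{s_0}}\le\Psi_0-\Psi(\beta,0)\le\frac1{24\sqrt{s_0}}. \tag{14}
$$

**Step 4: The full objective prefers the reference rule.** For a fitted rule, $t_j=0$ outside the support of $\alpha$. Bessel's inequality gives $\sum_j(2t_j)^2\le1$, so $2\sum_j|t_j|\le\sqrt{2s_0}$. The entropy term of a block lies in $[0,1]$. By (13), (14) and $d_0\ge240s_0$, the contribution of any fitted rule exceeds that of the reference rule by at least

$$
\frac{d_0}{48\sqrt{s_0}}-\sqrt{2s_0}-1\ge\frac{d_0}{96\sqrt{s_0}}. \tag{15}
$$

So $U^*$ uses the reference rule in every block, and $S_0$ is exact. Also,

$$
\frac{md_0}{8}\le md_0\,\Psi(\beta,0)\le\mathcal L(U^*)\le m(d_0+7)\log2\le md_0 .
$$

Dividing by $d$ gives $1/(9N)\le\bar\ell\le1/N$. This proves claims 1 and 2.

**Step 5: Every panel prefers fitted rules.** At least half of the blocks contain at most $2s_0$ selected ordinary features. In such a block, let $\alpha$ be the vector of panel weights on the ordinary features, possibly zero. The corresponding fitted rule reads only the panel.

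Khinchin's inequality in the form $\mathbb E|\sum_j\alpha_j\sigma_j|\ge\|\alpha\|_2/\sqrt2$ (Szarek, 1976) gives

$$
\sum_j\alpha_jt_j=\frac12\,\mathbb E\Big|\sum_j\alpha_j\sigma_j\Big|\ge\frac{\|\alpha\|_2}{2\sqrt2}\ge\frac{\|\alpha\|_1}{4\sqrt{s_0}}.
$$

By (13) and (14),

$$
\sum_j\alpha_j\Psi(\tfrac12,t_j)\le\|\alpha\|_1\Big(\Psi_0-\frac1{24\sqrt{s_0}}\Big)\le\|\alpha\|_1\Psi(\beta,0).
$$

The fitted rule also has the smaller entropy term, because $\frac14<\frac\beta2<\frac12$. There are finitely many distinct rules, and the objective separates over blocks. Hence some exact minimizer of $\tilde{\mathcal L}$ uses a fitted rule in at least $Nm/2$ blocks.

By (15), the full loss of its encoder with any decoder exceeds $\mathcal L(U^*)$ by at least

$$
\frac1N\cdot\frac{Nm}2\cdot\frac{d_0}{96\sqrt{s_0}}\ge\frac{\mathcal L(U^*)}{192\sqrt{s_0}}.
$$

Finally, $I/(\bar\ell s)\le9\log2/s_0$ and $192\sqrt{9\log2}<480$. This proves claim 3. ∎
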